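# A short convergence proof for gradient-free distributed resource allocation under the KKT condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Geng and Zhao proposed a randomized difference algorithm for resource allocation over random networks and analyzed it by the ordinary differential equation (ODE) method. This paper gives a short discrete-time proof of their main theorem: the primal and dual iterates converge almost surely, and the primal limit is the optimal allocation. We assume strictly convex costs with Lipschitz gradients, closed convex local constraints, the existence of a Karush-Kuhn-Tucker (KKT) point, and the conditions on graphs, noises and step sizes used in the original analysis. The proof applies one distance inequality at three centers and quotes only two classical martingale theorems. The original analysis takes the existence of a KKT point for granted, and an example shows that the theorem fails without it.

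**Keywords** resource allocation, randomized difference, stochastic approximation, almost sure convergence

## 1 Introduction

In distributed resource allocation, agents divide a fixed resource so as to minimize their total cost, each knowing only its own data and what its neighbors report. Primal-dual methods are natural here, since every agent can keep its own estimate of the price of the resource.

In [1], a continuous-time method of this kind was developed. In [2], Yi, Lei and Hong treated a discrete-time version with random graphs and noisy communication. In [3], Geng and Zhao replaced the gradients by the randomized differences of [4, 5]. Their main result, Theorem 2 of [3], asserts that the whole primal-dual state converges almost surely to an equilibrium. Its proof first bounds the iterates. It then passes to a projected ODE by a theorem of Kushner and Yin [6], which rests on interpolation and compactness in a function space. Finally, it imports the convergence of that ODE from [2], where LaSalle's invariance principle is used.

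The closest general result we know is that of Ryu, Yuan and Yin [7], on unbiased stochastic subgradient descent-ascent without projections, under strict convexity in the primal variable. It too is proved through a continuous-time limit and the invariance principle. Direct proofs for related methods are available under stronger monotonicity conditions (e.g., [8, 9]). They require that the mean drift decrease the distance to a solution at every point that is not itself a solution. That requirement fails here: the decrease vanishes on an entire affine subspace, most of whose points are not equilibria.

This paper removes that obstacle without leaving discrete time. It makes two contributions.

(i) We observe that on this subspace the drift is orthogonal to the subspace. Hence, near a non-equilibrium point of the subspace, the squared distance to a slightly displaced center decreases at a definite rate, up to a convergent series. Such a point cannot be a cluster point. This argument replaces the ODE approximation theorem, the theory of projected ODEs and the invariance principle.

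(ii) For strictly convex costs with Lipschitz gradients and closed convex constraints, in the stochastic setting of [3], we obtain the conclusion of [3] exactly when a KKT point exists. Bounded gradients and linear independence of active constraints are not needed. Existence of a KKT point is used in [2, 3] but does not follow from the hypotheses printed there, so we state it explicitly.

Several ingredients are borrowed. The monotonicity computation and the supermartingale proof of boundedness follow [2, 3]. The last step is the usual quasi-Fejér argument [10]. Supplementing a weak Lyapunov function by a second function is Matrosov's idea [11], and the compactness argument that combines the two is that of the Finsler-Debreu lemma [12]. Excluding a cluster point by a local descent estimate is in the tradition of Nurminskii [13]. The step we have not seen elsewhere is the use of orthogonality and a displaced center in (i).

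Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 gives the example without a KKT point, and Section 5 concludes. Appendix A states the quoted results.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\otimes$ for the Kronecker product, $\mathbf 1$ for the all-ones vector, and $\mathrm{col}\{\cdots\}$ for a stacked vector. For a closed convex set $\Omega$, $\mathcal P_\Omega$ is the projection onto $\Omega$, and $N_\Omega(x)=\{v:\langle v,y-x\rangle\le0\ \ \forall y\in\Omega\}$ is the normal cone at $x\in\Omega$. The letter $C$ denotes deterministic constants that do not depend on $k$.

## 2 The allocation problem and the gradient-free algorithm

### 2.1 Problem formulation

Agent $i\in\{1,\dots,n\}$ has a cost $f^i:\mathbb R^p\to\mathbb R$, a set $\Omega^i\subseteq\mathbb R^p$ and a resource $r^i\in\mathbb R^p$. The problem is

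$$\min\sum_i f^i(x^i)\quad\text{s.t.}\quad\sum_i x^i=\sum_i r^i,\quad x^i\in\Omega^i.\tag{1}$$

A *KKT point* consists of a feasible allocation $(x^{1*},\dots,x^{n*})$ and a multiplier $\lambda^*\in\mathbb R^p$ with

$$\lambda^*-\nabla f^i(x^{i*})\in N_{\Omega^i}(x^{i*}),\qquad i=1,\dots,n.\tag{2}$$

In the step from $k$ to $k+1$, the agents communicate over a random graph with adjacency entries $a^{ij}_{k+1}\in\{0,1\}$ and Laplacian $L_{k+1}$.

### 2.2 Randomized differences

Agent $i$ draws a perturbation $\Delta^i_{k+1}\in\mathbb R^p$, whose entrywise reciprocal is written $[\Delta^i_{k+1}]^{-1}$. In place of a gradient it uses

$$d^i_{k+1}=\frac{f^i(x^i_k+\beta_k\Delta^i_{k+1})-f^i(x^i_k-\beta_k\Delta^i_{k+1})}{2\beta_k}\,[\Delta^i_{k+1}]^{-1}.\tag{3}$$

### 2.3 Distributed algorithm

With resource noise $\delta$ and communication noises $\xi,\eta$, the algorithm of [3] is

$$\begin{aligned}
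x^i_{k+1}&=\mathcal P_{\Omega^i}\{x^i_k+\alpha_k(\lambda^i_k-d^i_{k+1})\},\\
\lambda^i_{k+1}&=\lambda^i_k+\alpha_k\Big\{r^i+\delta^i_{k+1}-x^i_k-\sum_ja^{ij}_{k+1}\big(\lambda^i_k-\lambda^j_k-\xi^{ij}_{k+1}+\gamma^i_k-\gamma^j_k-\eta^{ij}_{k+1}\big)\Big\},\\
\gamma^i_{k+1}&=\gamma^i_k+\alpha_k\sum_ja^{ij}_{k+1}\big(\lambda^i_k-\lambda^j_k-\xi^{ij}_{k+1}\big),
\end{aligned}\tag{4}$$

with arbitrary initial values.

Stack the vectors $x^i,\lambda^i,\gamma^i,r^i$ into $X,\Lambda,\Gamma,R$. Put $f(X)=\sum_if^i(x^i)$, $\Omega=\prod_i\Omega^i$, $S=\mathrm{col}\{X,\Lambda,\Gamma\}$ and $\Phi=\Omega\times\mathbb R^{np}\times\mathbb R^{np}$. If $Y_{k+1}$ collects the coefficients of $\alpha_k$ in (4), then

$$S_{k+1}=\mathcal P_\Phi\{S_k+\alpha_kY_{k+1}\}.\tag{5}$$

In particular, $S_k\in\Phi$ for $k\ge1$. With $\bar L=\mathrm E(L_k)$ and $\mathbf L=\bar L\otimes I_p$, define the drift

$$J(S)=\mathrm{col}\{\Lambda-\nabla f(X),\ \ R-X-\mathbf L(\Lambda+\Gamma),\ \ \mathbf L\Lambda\}.$$

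A point $S\in\Phi$ is an *equilibrium* if $J(S)\in N_\Phi(S)$. These are exactly the equilibria of the projected ODE (21) of [3].

## 3 Assumptions and convergence analysis

Let $\mathcal F_k$ be generated by $S_0$ and all graphs, perturbations and noises with index at most $k$. Put $\mathcal F'_k=\sigma\{\mathcal F_k,L_{k+1}\}$ and $\mathrm E_k=\mathrm E(\,\cdot\,|\mathcal F_k)$.

**Assumption 1.** Each $f^i$ is strictly convex and differentiable, and $\nabla f^i$ is $l_c$-Lipschitz.

**Assumption 2.** Each $\Omega^i$ is closed and convex, and (1) has a KKT point.

**Remark 1.** By Lemma 1(a) below, there is no equilibrium unless there is a KKT point. Thus Assumption 2 excludes no case in which the theorem of [3] is true.

A KKT point exists if (1) has an optimal solution $X^*$ and either some feasible point lies in the relative interior of $\Omega$ (Slater's condition) or $\Omega$ is polyhedral. Indeed, let $A=\{X:\sum_ix^i=\sum_ir^i\}$. Optimality gives $-\nabla f(X^*)\in N_{\Omega\cap A}(X^*)$. Since $N_A(X^*)=\{\mathbf 1\otimes\lambda:\lambda\in\mathbb R^p\}$, Proposition A3 yields (2).

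**Assumption 3.** The $L_k$ are identically distributed, and $L_{k+1}$ is independent of $\mathcal F_k$. The mean $\bar L$ is symmetric, and its second-smallest eigenvalue is positive.

**Assumption 4.** Each $\Delta^i_{k+1}$ is independent of $\mathcal F_k$ and has independent entries. For some constants $a,b$, these satisfy $|\Delta^{ij}_{k+1}|<a$, $|1/\Delta^{ij}_{k+1}|<b$ and $\mathrm E(1/\Delta^{ij}_{k+1})=0$.

**Assumption 5.** The positive sequences $\alpha_k,\beta_k$ satisfy $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, $\sum\alpha_k\beta_k<\infty$ and $\beta_k\to0$.

**Assumption 6.** Given $\mathcal F_k$, each $\delta^i_{k+1}$ has mean zero and second moment at most $C$. The same holds for each $\xi^{ij}_{k+1}$ and $\eta^{ij}_{k+1}$ given $\mathcal F'_k$.

**Remark 2.** Assumptions 3–6 are the conditions of [3] in the form used by its proofs. There, new graphs, resource noises and perturbations are treated as independent of the past. See the proof of Lemma 3 in [3], and Assumption 5(iv) of [2], which underlies Lemma 2 of [3]. We have shifted the graph index by one so that $\mathcal F_k$ is the history before the step, as equation (28) of [3] requires.

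For a center $U\in\Phi$, define the continuous function

$$g_U(S)=\langle U-S,\,J(S)\rangle .$$

Since $\mathcal P_\Phi$ is nonexpansive and fixes $U$, expanding the square in (5) gives

$$\|S_{k+1}-U\|^2\le\|S_k-U\|^2-2\alpha_kg_U(S_k)+w_k(U),\tag{6}$$

where

$$w_k(U)=2\alpha_k\langle S_k-U,\,Y_{k+1}-J(S_k)\rangle+\alpha_k^2\|Y_{k+1}\|^2 .$$

The whole proof rests on (6). The first lemma concerns $g_U$, and the second controls $w_k$.

**Lemma 1.** Let Assumptions 1 and 3 hold, and let each $\Omega^i$ be closed and convex.

(a) An equilibrium exists if and only if a KKT point exists. The first block of any equilibrium is the unique optimal solution of (1).

(b) If $S^*$ is an equilibrium, then $g_{S^*}\ge0$ on $\Phi$.

(c) If $S^*$ is an equilibrium and $S,S'\in\Phi$ are zeros of $g_{S^*}$, then $\langle S'-S,J(S)\rangle=0$.

*Proof.* As a symmetric Laplacian with nonnegative weights, $\bar L$ is positive semidefinite. By Assumption 3, the kernel of $\mathbf L$ is $\{\mathbf 1\otimes\lambda\}$, so its range consists of the vectors whose $n$ blocks sum to zero.

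(a) A point $S^*\in\Phi$ is an equilibrium exactly when

$$\Lambda^*-\nabla f(X^*)\in N_\Omega(X^*),\qquad\mathbf L\Lambda^*=0,\qquad\mathbf L\Gamma^*=R-X^*.\tag{7}$$

The second condition says that $\Lambda^*=\mathbf 1\otimes\lambda^*$, and the first is then (2). The third is solvable for $\Gamma^*$ exactly when $\sum_ix^{i*}=\sum_ir^i$. This proves the equivalence. For feasible $X\ne X^*$, strict convexity and (7) give

$$f(X)-f(X^*)>\langle\nabla f(X^*),X-X^*\rangle\ge\langle\Lambda^*,X-X^*\rangle=0.$$

(b) The linear map $S\mapsto\mathrm{col}\{\Lambda,-X-\mathbf L\Gamma,\mathbf L\Lambda\}$ is skew-symmetric, so this part of $J$ contributes nothing to $\langle S^*-S,J(S)-J(S^*)\rangle$. Therefore

$$g_{S^*}(S)=\langle S^*-S,J(S^*)\rangle+\langle X-X^*,\nabla f(X)-\nabla f(X^*)\rangle+\langle\Lambda-\Lambda^*,\mathbf L(\Lambda-\Lambda^*)\rangle.\tag{8}$$

The three terms are nonnegative, because $J(S^*)\in N_\Phi(S^*)$, $f$ is convex, and $\mathbf L$ is positive semidefinite.

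(c) At a zero of $g_{S^*}$, all three terms in (8) vanish. Hence $X=X'=X^*$ by strict convexity, and $\mathbf L\Lambda=\mathbf L\Lambda'=0$. So the first block of $S'-S$ and the third block of $J(S)$ are zero. By (7), the second block of $J(S)$ is $\mathbf L(\Gamma^*-\Gamma)$. Thus

$$\langle S'-S,J(S)\rangle=\langle\mathbf L(\Lambda'-\Lambda),\Gamma^*-\Gamma\rangle=0.\qquad\square$$

**Lemma 2.** Under Assumptions 1–6, the bias $\zeta_k=\mathrm E_kY_{k+1}-J(S_k)$ and the direction $Y_{k+1}$ satisfy

$$\|\zeta_k\|\le C\beta_k,\qquad\mathrm E_k\|Y_{k+1}\|^2\le C(1+\|S_k\|^2).$$

*Proof.* Assumption 1 gives $|f^i(x+v)-f^i(x)-\langle\nabla f^i(x),v\rangle|\le l_c\|v\|^2/2$. Taking $v=\pm\beta_k\Delta^i_{k+1}$ in (3), we obtain

$$\|d^i_{k+1}-H\nabla f^i(x^i_k)\|\le C\beta_k,\qquad H=[\Delta^i_{k+1}]^{-1}(\Delta^i_{k+1})^{\mathrm T}.\tag{9}$$

By Assumption 4, $H$ is bounded and independent of $\mathcal F_k$. Its diagonal entries equal $1$, and its other entries have mean zero. Thus $\mathrm E_kH=I_p$, and the first block of $\zeta_k$ has norm at most $C\beta_k$.

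The other two blocks of $\zeta_k$ vanish. Indeed, $\mathrm E_kL_{k+1}=\bar L$ and $\mathrm E_k\delta^i_{k+1}=0$, while $a^{ij}_{k+1}\xi^{ij}_{k+1}$ and $a^{ij}_{k+1}\eta^{ij}_{k+1}$ have mean zero given $\mathcal F'_k$.

Finally, $\nabla f$ grows at most linearly, and $H$, $\beta_k$ and $a^{ij}_{k+1}$ are bounded. By (4) and (9), $\|Y_{k+1}\|$ is at most $C(1+\|S_k\|)$ plus a constant times the sum of the norms of the noises. Squaring and using Assumption 6 gives the second bound. $\square$

All the remaining probability is in the next theorem, which includes the boundedness assertion of Theorem 1 of [3].

**Theorem 1.** Let Assumptions 1–6 hold, and fix an equilibrium $S^*$. On a single event of probability one:

(a) $\{S_k\}$ is bounded, and $\sum_k\alpha_kg_{S^*}(S_k)<\infty$;

(b) the series $\sum_kw_k(U)$ converges for every $U\in\Phi$.

*Proof.* By conditioning on the events $\{\|S_0\|\le m\}\in\mathcal F_0$, we may assume that $S_0$ is bounded. Then all $S_k$ and $Y_{k+1}$ are square integrable, by Lemma 2 and induction. With the martingale differences $M_{k+1}=Y_{k+1}-\mathrm E_kY_{k+1}$, we have

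$$w_k(U)=2\alpha_k\langle S_k,M_{k+1}\rangle-2\langle U,\alpha_kM_{k+1}\rangle+2\alpha_k\langle S_k-U,\zeta_k\rangle+\alpha_k^2\|Y_{k+1}\|^2.\tag{10}$$

(a) Put $V_k=1+\|S_k-S^*\|^2$. Inequality (6) with $U=S^*$, together with (10) and Lemma 2, gives

$$\mathrm E_kV_{k+1}\le\big(1+C\alpha_k\beta_k+C\alpha_k^2\big)V_k-2\alpha_kg_{S^*}(S_k).$$

By Lemma 1(b), $g_{S^*}(S_k)\ge0$ for $k\ge1$. Proposition A1 now proves (a).

(b) By (a) and Lemma 2, almost surely

$$\sum_k\alpha_k^2(1+\|S_k\|^2)\,\mathrm E_k\|Y_{k+1}\|^2<\infty .$$

Since $\mathrm E_k\|M_{k+1}\|^2\le\mathrm E_k\|Y_{k+1}\|^2$, Proposition A2 shows that $\sum\alpha_k\langle S_k,M_{k+1}\rangle$ and $\sum\alpha_kM_{k+1}$ converge almost surely. So does $\sum\alpha_k^2\|Y_{k+1}\|^2$, by Proposition A1 applied to its partial sums. None of these three series involves $U$. The remaining term of (10) is absolutely summable for every $U$, because $\{S_k\}$ is bounded and $\sum\alpha_k\beta_k<\infty$. $\square$

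We can now prove the main theorem of [3].

**Theorem 2.** Let Assumptions 1–6 hold. With probability one, $S_k$ converges to an equilibrium, which may depend on the sample path, and $X_k$ converges to the optimal solution of (1).

*Proof.* Fix an equilibrium $S^*$, which exists by Lemma 1(a), and a sample path on which Theorem 1 holds. Since $\sum\alpha_k=\infty$, we have $\liminf_kg_{S^*}(S_k)=0$. Hence the bounded sequence $\{S_k\}$ has a cluster point $\bar S\in\Phi$ with $g_{S^*}(\bar S)=0$.

*Step 1: $\bar S$ is an equilibrium.* Otherwise $\langle W-\bar S,J(\bar S)\rangle>0$ for some $W\in\Phi$. For $t\in(0,1]$, set

$$U=\bar S+t(W-\bar S)\in\Phi,\qquad\rho=\|U-\bar S\|>0,\qquad B=\{S\in\Phi:\|S-U\|\le2\rho\}.$$

As $t\to0$, the compact set $B$ shrinks to $\bar S$. Fix $t$ so small that $\langle W-\bar S,J(S)\rangle>0$ on $B$. At every zero $S\in B$ of $g_{S^*}$, Lemma 1(c) gives

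$$g_U(S)=\underbrace{\langle\bar S-S,J(S)\rangle}_{=0}+\,t\langle W-\bar S,J(S)\rangle>0.$$

Since $g_{S^*}\ge0$, the relatively open sets $\{S\in B:g_U(S)+Kg_{S^*}(S)>0\}$, $K=1,2,\dots$, therefore increase and cover $B$. By compactness, there are $K$ and $c>0$ such that $g_U+Kg_{S^*}\ge c$ on $B$. Then (6) yields

$$\|S_{k+1}-U\|^2\le\|S_k-U\|^2-2c\alpha_k+v_k\qquad\text{whenever }S_k\in B,\tag{11}$$

where $v_k=w_k(U)+2K\alpha_kg_{S^*}(S_k)$.

The series $\sum v_k$ converges by Theorem 1, and $\bar S$ is a cluster point. So we can choose $m\ge1$ with

$$\|S_m-U\|^2\le2\rho^2,\qquad\sum_{j=m}^{k-1}v_j\le2\rho^2\quad\text{for all }k>m.$$

In particular, $S_m\in B$. If $S_m,\dots,S_{k-1}\in B$, summing (11) gives

$$\|S_k-U\|^2\le4\rho^2-2c\sum_{j=m}^{k-1}\alpha_j,\tag{12}$$

so $S_k\in B$ as well. By induction, (12) holds for all $k>m$. Its right-hand side tends to $-\infty$, which is a contradiction.

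*Step 2: $S_k\to\bar S$.* By Step 1 and Lemma 1(b), $g_{\bar S}\ge0$ on $\Phi$. Summing (6) with $U=\bar S$ gives, for every $m\ge1$,

$$\limsup_{k\to\infty}\|S_k-\bar S\|^2\le\|S_m-\bar S\|^2+\sum_{j=m}^\infty w_j(\bar S).$$

Let $m\to\infty$ along a subsequence on which $S_m\to\bar S$. The right-hand side tends to zero, so $S_k\to\bar S$. By Lemma 1(a), the first block of $\bar S$ is the optimal solution of (1). $\square$

## 4 An example without a KKT point

In place of a KKT point, [3] assumes that (1) is solvable and that each $\Omega^i$ has nonempty interior and linearly independent active constraint gradients. The last two conditions concern each set separately and do not control the coupling constraint.

**Example 1.** Let $n=p=2$, and let $e_1,e_2$ be the standard basis. Take $\Omega^1=\Omega^2=\{x:\|x\|^2-1\le0\}$, $r^1=r^2=e_1$, and

$$f^1(x)=\sqrt{1+\|x\|^2},\qquad f^2(x)=\sqrt{1+\|x-e_2\|^2}.$$

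Both costs are strictly convex, with bounded Lipschitz gradients. The discs have interior points, and the constraint gradient is nonzero on their boundary. The only feasible allocation is $x^1=x^2=e_1$, which is therefore optimal. Join the two agents by a fixed undirected edge, set all noises to zero, use independent uniform signs as perturbations, and let $\alpha_k=\beta_k=1/(k+1)$. Every assumption printed in [3] then holds.

The normal cone of the disc at $e_1$ is $\{se_1:s\ge0\}$, whereas

$$\nabla f^1(e_1)=e_1/\sqrt2,\qquad\nabla f^2(e_1)=(e_1-e_2)/\sqrt3 .$$

By (2), the second coordinate of $\lambda^*$ would have to equal both $0$ and $-1/\sqrt3$. So there is no KKT point, and by Lemma 1(a) there is no equilibrium to which $S_k$ could converge.

The existence of a KKT point must therefore be read as a hypothesis of Theorem 2 of [3]. When it fails, we make no claim about the sequence $X_k$ alone.

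## 5 Conclusion

Under Assumptions 1–6, convergence of the algorithm of Geng and Zhao follows from inequality (6) at three centers. A fixed equilibrium gives boundedness and a candidate limit. A center slightly displaced from the candidate shows that it is an equilibrium. The candidate itself then gives convergence of the whole sequence.

## Appendix A

Theorem 1 uses Propositions A1 and A2. Proposition A3 is used only in Remark 1.

**Proposition A1** ([14]). Let $V_k,u_k,s_k,q_k$ be nonnegative $\mathcal F_k$-measurable random variables with

$$\mathrm E_kV_{k+1}\le(1+s_k)V_k-u_k+q_k .$$

If $\sum(s_k+q_k)<\infty$ almost surely, then almost surely $V_k$ has a finite limit and $\sum u_k<\infty$.

**Proposition A2** ([15, Theorem 2.17], applied to each coordinate). Let $\{z_k,\mathcal F_k\}$ be a martingale difference sequence in a Euclidean space. Then $\sum z_k$ converges almost surely on the event $\{\sum\mathrm E_k\|z_{k+1}\|^2<\infty\}$.

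**Proposition A3** ([16, Corollary 23.8.1]). Let $\Omega$ be a convex set and $A$ an affine set in a Euclidean space. If $A$ meets the relative interior of $\Omega$, or if $\Omega$ is polyhedral, then $N_{\Omega\cap A}(X)=N_\Omega(X)+N_A(X)$ for every $X\in\Omega\cap A$.
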